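# Three Entropy Evaluations Suffice: Optimal Observation Abstraction for Belief Space Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners with information rewards must evaluate the entropies of many posterior beliefs. Observation abstraction replaces $N$ such evaluations by $m$ evaluations on clustered beliefs, and confines the expected entropy to an interval of length $\log(N/m)$. We ask whether this trade-off is the best possible. We prove that it is optimal among deterministic schemes, even those with adaptive, overlapping and weighted clusters. With random clusters, $\Theta(\log^*N)$ evaluations are necessary and sufficient for any fixed accuracy. With random weights, two evaluations are still no better than clustering, but three give a root-mean-square error below 2 nats, for any number of states and observations. For $3\le m\le N/2$, the optimal error is $\Theta(m^{-1/2})$.

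## 1 Introduction

In tasks such as active localization, an agent is rewarded for reducing its uncertainty. These tasks are modeled as partially observable Markov decision processes (POMDPs) with belief-dependent rewards [Araya et al., 2010]. When the reward is entropy, a tree search needs the average entropy of the posteriors below every action node, and these evaluations often dominate planning time.

Barenboim and Indelman [2022] address this cost with an abstract observation model. They split the $N$ observations into clusters of size $K$ and evaluate one entropy per cluster. The expected entropy then increases by at most $\log K$. A fixed accuracy therefore still requires a number of evaluations proportional to $N$.

Later work simplifies other parts of the computation. Zhitnikov et al. [2023] bound the reward using subsets of particles. Yotam and Indelman [2023] partition the coordinates of a multivariate observation, and Benchetrit et al. [2025] update entropy estimates incrementally. To our knowledge, the trade-off between accuracy and the number of abstract beliefs evaluated has been neither improved nor shown to be optimal.

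Related problems have been studied outside planning. With samples and probability queries, estimating the entropy of one distribution on $N$ points to fixed accuracy takes $\Theta(\log^2N)$ queries [Canonne and Rubinfeld, 2014; Caferov et al., 2015]. Clifford and Cosma [2013] estimate it from linear sketches with heavy-tailed random weights. Kolchinsky and Tracey [2017] bound the entropy of a mixture in terms of its components. Our problem runs in the opposite direction: only entropies of mixtures are observed, and the average entropy of the components is sought.

In this paper, we determine how many such evaluations are needed. First, we show that the scheme of Barenboim and Indelman is exactly optimal among deterministic schemes. Second, we show that random clusters reduce the count from $\Theta(N)$ to $\Theta(\log^*N)$, and no further. Third, we give a randomly weighted abstraction that needs three evaluations, and prove that both the number three and the rate of convergence are optimal. Last, we derive bounds on the value function that do not depend on the observation branching factor.

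## 2 Preliminaries

### 2.1 POMDP Formulation

We consider a POMDP with a finite action set $\mathcal A$, observation model $Z(o\mid s)$, horizon $\mathcal T$, and reward $\omega_1\mathbb E_{s\sim b'}[r(s,a)]+\omega_2\mathcal H(b')$ at the posterior $b'$. Beliefs are densities with respect to a fixed measure, and $\mathcal H(b')=-\int b'\log b'$. This covers Shannon and differential entropy. Entropy integrals are assumed to converge absolutely. Logarithms are natural, and $\log^*N$ is the number of logarithms needed to bring $N$ down to at most 1.

Fix an action node with $N\ge2$ observations. Observation $o$ has probability $p_o>0$ and posterior $b_o$. The predicted belief and the expected entropy are
$$b=\sum_o p_ob_o,\qquad H^\star=\sum_o p_o\mathcal H(b_o).$$

### 2.2 Entropy of Mixtures

For a probability vector $w$, let $b_w=\sum_o w_ob_o$. We use the standard inequality
$$0\le \mathcal H(b_w)-\sum_o w_o\mathcal H(b_o)\le\mathcal H(w).\tag{1}$$
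For a nonnegative combination $f$ of posteriors, with mass $|f|$, define
$$\Phi(f)=-\int f\log f=|f|\,\mathcal H(f/|f|)-|f|\log|f|.$$
Thus $\Phi(f)$ costs one entropy evaluation.

## 3 Optimal Reward Abstraction

In this section we define the admissible abstractions and state the accuracy that each kind can achieve.

**Definition 1 (Abstraction scheme).** An *evaluation* takes a probability vector $w$ and returns $\mathcal H(b_w)$. It is a *cluster evaluation* if $w$ is $p$ conditioned on a set of observations. A *scheme* is a measurable procedure that knows $p$, makes at most $m$ adaptive evaluations, and outputs $\hat H$. Its *error* is the supremum of $(\mathbb E(\hat H-H^\star)^2)^{1/2}$ over all state spaces and posteriors.

The belief $b_w$ is the posterior under the abstract likelihood $\bar Z(s)\propto\sum_o(w_o/p_o)Z(o\mid s)$. Cluster evaluations give exactly the abstract beliefs of Barenboim and Indelman.

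For uniform $p$, denote the infimal error by $e_{\rm det}(m,N)$ for deterministic schemes, $e_{\rm cl}(m,N)$ for randomized schemes restricted to clusters, and $e_{\rm wt}(m,N)$ for all randomized schemes. All our lower bounds hold already for Shannon entropy on finite state spaces.

### 3.1 Deterministic Abstraction

**Theorem 1.** *For $1\le m\le N$,*
$$\tfrac12\log(N/m)\le e_{\rm det}(m,N)\le\tfrac12\log\lceil N/m\rceil .$$

*Proof.* Deferred to Appendix A.2. ∎

The upper bound is the known one, obtained by reporting the midpoint of the interval. The lower bound shows that when $N=mK$, no deterministic use of $m$ evaluations can guarantee an interval shorter than $\log K$.

### 3.2 Random Clusters

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N$, the least $m$ with $e_{\rm cl}(m,N)\le\varepsilon$ satisfies*
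$$c_0\log^*N-C_\varepsilon\le m\le3\log^*N+C_\varepsilon .$$

*Proof.* Deferred to Appendix A.3. ∎

The lower bound holds even if each evaluation reveals the entire clustered belief.

### 3.3 Random Weights

We now state the main result.

**Theorem 3.** *For every $N$ and every $p$, there is a scheme with three evaluations and error less than $2$. It is nonadaptive, and it mixes $b$ with at most $10\log^2(13N)$ sampled posteriors in expectation. For every $m\ge3$, there is a nonadaptive scheme with $m$ evaluations and error at most $7/\sqrt m$.*

*Proof.* Deferred to Appendix A.4. ∎

Neither the number three nor the rate can be improved.

**Theorem 4.** *We have $e_{\rm wt}(2,N)\ge\frac12\log(N/2)$. For $m\le N/2$, we have $e_{\rm wt}(m,N)\ge1/(720\sqrt m)$.*

*Proof.* Deferred to Appendix A.5. ∎

Theorem 3 extends to the value function of a finite belief tree. We take state-dependent rewards as known.

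**Corollary 3.1.** *(a) If beliefs from different nodes may be mixed, three evaluations in total estimate the value of a given policy with root-mean-square error at most $2|\omega_2|\mathcal T$.*

*(b) Let $|\mathcal A|\ge2$ and $0<\varepsilon\le1$. With $O(\varepsilon^{-2}\mathcal T\log|\mathcal A|)$ evaluations per action node, one can select a policy whose expected loss relative to the optimal policy of the tree is at most $22|\omega_2|\mathcal T\varepsilon$.*

*Proof.* Deferred to Appendix A.6. ∎

## 4 Algorithms

### 4.1 The Three-Evaluation Estimator

The estimator adds sampled posteriors to $b$, with weights spread over many scales, and measures the slope and curvature of entropy at the resulting mixture. Random signs isolate the diagonal of the Hessian, as in the trace estimator of Hutchinson [1989].

Fix $\tau=1/16$, $c=\frac12\log33$, a tolerance $0<\eta\le1/200$, and $\delta=\eta/N$. On $[\delta,\tau]$, define
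$$g(t)=\frac{\sqrt t}{2}+\frac1{10\log(\tau/\delta)},\qquad \rho(t)=\frac1{t\,g(t)}.$$

1. Draw the points $t_i$ of a Poisson process with intensity $\rho$. Give each point an independent observation $o_i\sim p$ and an independent uniform sign $\sigma_i$.
2. Form $f=b+\sum_it_ib_{o_i}$ and $v=\sum_i\sigma_i\rho(t_i)^{-1/2}b_{o_i}$.
3. Let $M$ be the largest of $1$ and the numbers $\rho(t_i)^{-1/2}/t_i$. Set $\alpha=\eta/(17M^3|f|)$ and $f_\pm=f\pm\alpha v+\frac12\alpha^2b$.
4. Return
$$\hat H=\frac{\Phi(f_+)+\Phi(f_-)-2\Phi(f)}{\alpha^2}+1+\log\tau+c.\tag{2}$$

Since $\alpha M\le1$, all mixture weights are nonnegative.

The slope in direction $b$ gives the cross-entropy of $b$ relative to $f$. The curvature, summed over scales, gives the average divergence of a posterior from $f$, up to a small remainder. Both quantities are distorted because the sampled posteriors interfere inside $f$. For Poisson weights, the two distortions cancel exactly in expectation.

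### 4.2 Removing the Bias

The constant $c$ stands in for the remainder, which three more evaluations can measure. Draw a fresh $o\sim p$, and put $f'=f+\tau b_o$ and $\alpha'=\eta/8$. In (2), replace $c$ by
$$\hat B=\frac{\Phi(f')-\Phi(f'+\alpha'b_o)}{\alpha'}-1+\mathcal H(b_o)-\log\tau.\tag{3}$$
Averaging independent copies of this estimator gives the rate $m^{-1/2}$.

### 4.3 Continuous Observations and Particles

The proof uses $N$ only through the bound $\mathbb E_o\int b_o^2/b\le N$. It therefore applies to continuous observations, with $N$ replaced by any known upper bound on this quantity.

It also applies to the particle estimator that Barenboim and Indelman derive from Boers et al. [2010]. Let the particles have prior weights $q^i$, and put $\pi_i=\sum_jT(s_t^i\mid s_{t-1}^j,a)q^j$, where $T$ is the transition density. Give particle $i$ reference measure $q^i/\pi_i$, and set
$$b_o(s_t^i)=\frac{Z(o\mid s_t^i)\pi_i}{\sum_jZ(o\mid s_t^j)q^j},\qquad p_o\propto\sum_jZ(o\mid s_t^j)q^j .$$
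Their estimator then equals $H^\star$.

## 5 Conclusions

For a fixed accuracy, expected entropy requires $\Theta(N)$ deterministic evaluations, $\Theta(\log^*N)$ evaluations of random clusters, or a constant number of randomly weighted evaluations. Theorem 1 shows that any worst-case improvement over clustering must give up deterministic certificates.

These results count evaluations, and we make no empirical claim about running time. In the particle estimator, for example, the sums $\pi_i$ can be shared between evaluations. In addition, (2) is a finite difference, and our analysis needs its entropies to about $O(\log N)$ digits. The optimal trade-off for noisy evaluations remains open.

## A Proofs

Notation introduced within a proof is local to it. The lower bounds use the adversary and average-case methods of information-based complexity [Traub et al., 1988].

### A.1 Auxiliary Lemmas

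A *tilted instance* consists of finite-state posteriors and an unknown vector $\ell\in\mathbb R_{\ge0}^N$. Its evaluations return $\mathcal H(b_w)+\ell\cdot w$, and its target is $H^\star+\ell\cdot p$.

**Lemma 1.** *A lower bound on the error for tilted instances also holds for ordinary finite-state instances.*

*Proof.* Fix $\kappa\in(0,1)$. Let $b'_o=(1-\kappa)b_o+\kappa c_o$, where $c_o$ lives on finitely many new states private to $o$ and has entropy $(1-\kappa)\ell_o/\kappa$. Then
$$\mathcal H(b'_w)=\mathcal H(\kappa,1-\kappa)+\kappa\mathcal H(w)+(1-\kappa)\big(\mathcal H(b_w)+\ell\cdot w\big).$$
The new target is $\mathcal H(\kappa,1-\kappa)+(1-\kappa)(H^\star+\ell\cdot p)$. A scheme with error $e$ thus gives a scheme for tilted instances with error $e/(1-\kappa)$. Let $\kappa\to0$. ∎

**Lemma 2.** *Let $X\in(\mathbb R^d)^n$ have density $\pi$. Let $y_j=\sum_oe_j(o)X_o$ for $j\le m$, where the $e_j$ are orthonormal and each is a measurable function of the earlier answers. Let $F_y$ be the affine subspace of inputs consistent with $y$. Then $y$ has density $\int_{F_y}\pi$, and given $y$, the density of $X$ on $F_y$ is proportional to $\pi$.*

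*Proof.* Apply Fubini's theorem $m$ times. At step $j$ the earlier answers are fixed, so $e_j$ is a fixed unit vector orthogonal to the earlier ones. ∎

### A.2 Theorem 1

For the upper bound, use $m$ clusters of size at most $\lceil N/m\rceil$, apply (1) to each, and report the midpoint.

For the lower bound, take a deterministic scheme with finite error $e$ on tilted instances. Answer every evaluation with the same number $L\ge\log N$. Let $w_1,\dots,w_m$ be the resulting queries, and put
$$P=\{x\in\mathbb R^N_{\ge0}: w_j\cdot x=1\text{ for all }j\}.$$
For $x\in P$, let all posteriors be the same point mass and take the tilt $Lx$. This instance is consistent with the answers and has target $L\,p\cdot x$. Since $\mathbf 1\in P$, we get $|p\cdot x-1|\le2e/L$ on $P$. In particular, $P$ is a bounded polytope of dimension less than $N$.

By Carathéodory's theorem, $\mathbf 1=\sum_s\lambda_sx_s$ is a convex combination of at most $N$ vertices of $P$. Each vertex has at most $m$ nonzero coordinates.

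Define posteriors $b_o(s)=\lambda_sx_s(o)$. Then $b_{w_j}=\lambda$ for every $j$, so this instance is consistent with the answers under the constant tilt $L-\mathcal H(\lambda)$. Each state is compatible with at most $m$ observations. The mutual information between state and observation is therefore at least $\log(N/m)$, and the target is at most
$$L-\mathcal H(\lambda)+\mathcal H(b)-\log(N/m).$$
Also, $\|b-\lambda\|_1=\sum_s\lambda_s|p\cdot x_s-1|\le2e/L$. Compare with the instance whose target is $L$, and let $L\to\infty$. Uniform continuity of entropy on $N$ points gives $2e\ge\log(N/m)$. ∎

### A.3 Theorem 2

#### Upper bound

We use a multilevel construction in the sense of Giles [2015]. Goda et al. [2020] apply this principle to information gain in a different access model.

For a set $A$ of observations, let $f_A=\sum_{o\in A}b_o$. For $B\subseteq A$ with $|B|=n$ and $|A|=r$, define
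$$G(A,B)=\frac1n\Big[\sum_{o\in B}\mathcal H(b_o)+\Phi(f_{A\setminus B})-\Phi(f_A)\Big],\qquad L(A)=\frac1r\sum_{o\in A}G(A,\{o\}).$$
With $\phi(y)=-y\log y$, $y_o=b_o/f_A$ and $y_B=\sum_{o\in B}y_o$,
$$G(A,B)=\frac1n\int f_A\Big[\sum_{o\in B}\phi(y_o)+\phi(1-y_B)\Big].$$
Jensen's inequality and $\phi(1-y)\le y$ give $0\le G(A,\{o\})\le1+\log r$. The power series of $\phi(1-y)$ gives
$$\frac1n\sum_{o\in B}G(A,\{o\})-G(A,B)=\frac1n\int f_A\sum_{k\ge2}\frac{y_B^k-\sum_{o\in B}y_o^k}{k(k-1)}\in[0,1].$$
Every monomial in a numerator involves at least two distinct observations. For a uniformly random $n$-subset $B$, it is present with probability at most $(n/r)^2$. Since $\sum_{o\in A}y_o=1$, the last display has mean at most $n/r$. Adding the error of the sample mean,
$$\|G(A,B)-L(A)\|_2\le\frac{1+\log r}{2\sqrt n}+\sqrt{n/r}.\tag{4}$$

Let $r_*$ be a large constant and $A_0$ the set of all observations. While $r_j=|A_j|>r_*$, put $n_j=\lceil\log r_j\rceil^4$. Draw a uniform $A_{j+1}\subset A_j$ of size $n_j^2$, and a uniform $B_j\subset A_{j+1}$ of size $n_j$. For large $r_*$ we have $r_{j+1}\le\sqrt{r_j}$ and $r_{j+1}^{1/9}\le\log(r_j^{1/9})$. The process therefore stops at some $k\le\log^*N$.

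In $G(A_j,B_j)-G(A_{j+1},B_j)$, the individual entropies cancel. Once $A_0$ has been evaluated, each such difference costs three new evaluations. By (4), it estimates $L(A_j)-L(A_{j+1})$ with error $O(1/\log r_j)$. We compute $L(A_k)$ exactly with at most $2r_*$ more evaluations. Summing gives an estimate of $L(A_0)$ with error $O(1/\log r_*)$.

Finally, split $A_0$ uniformly at random into $K$ nearly equal parts $C_i$. Then
$$NH^\star=\sum_{i=1}^K\Big[|C_i|\,G(A_0,C_i)+\Phi(f_{A_0})-\Phi(f_{A_0\setminus C_i})\Big].$$
Replace each $G(A_0,C_i)$ by the estimate of $L(A_0)$, and make the $K$ remaining evaluations. By (4), the total error is
$$O\big(1/\log r_*+K^{-1/2}+\sqrt{K/N}\log N\big).$$
Choose $K$ and then $r_*$ so that this is at most $\varepsilon$ for $N>r_*$. If $N\le r_*$, evaluate every posterior.

#### Lower bound

We hide a change of entropy at one of many scales. Small clusters miss the change. Large clusters cannot detect it because the first two moments are preserved. Moment matching with a central limit argument also underlies the entropy lower bound of Valiant and Valiant [2011].

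**Parameters.** We may assume that $\varepsilon$ is a positive integer. Put $k=10m$, $R=\sqrt{80\cdot2^m}$ and $r_1=2^m\varepsilon$. For $i=1,\dots,k$, define the following, suppressing their dependence on $i$:
$$\gamma=\frac1{10\cdot2^mr_i},\quad q=\lceil e^{40k\varepsilon/\gamma}\rceil,\quad d=q^2,\quad D=md,\quad n=D+2,\quad a=7nd.$$
Then set
$$r_{i+1}=\big\lceil(10\,m\,m!\,a^{D+3}R^D)^2\big\rceil .$$
We have $r_{i+1}\le\exp\exp(O(r_i^3))$, so $\log^*r_{k+1}\le O(m)+\log^*\varepsilon$. It suffices to prove $e_{\rm cl}(m,N)>\varepsilon$ when $N\ge r_{k+1}$.

**Priors.** The state space $S$ has $k$ blocks, and every posterior gives each block mass $1/k$. Block $i$ has $d+1$ states. Within it, $b_o$ has conditional distribution $\frac12(Y_o+U_o)$. All these random vectors are independent.

Each of the first $d$ coordinates of $U_o$ is an independent sum of $2n$ independent uniform variables on $[0,1/(2nd)]$. Its last coordinate holds the remaining mass.

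The vector $Y_o$ is supported on the first $d$ states. With probability $1-\gamma$, it is uniform on them. Otherwise $o$ is *marked*, and $Y_o$ follows one of two laws.

- *Base law:* a uniformly chosen point mass with probability $1/(q+1)$, and the uniform distribution otherwise.
- *Alternative law:* the uniform distribution on a uniformly chosen $q$-subset.

Both laws are permutation invariant and have $\mathbb E|Y_o|^2=1/q$, where $|\cdot|$ is the Euclidean norm. Hence their first two moments agree. Their mean entropies differ by $\frac{q-1}{q+1}\log q\ge\frac12\log q$.

Let $\mathbb P_0$ use the base law in every block. Let $\mathbb P_i$ use the alternative law in block $i$ only. By (1),
$$\mathbb E_0H^\star-\mathbb E_iH^\star\ge\frac1k\Big(\frac\gamma4\log q-\log2\Big)\ge9\varepsilon.\tag{5}$$
Under each prior, the standard deviation of $H^\star$ is at most $\log|S|/\sqrt N\le1$.

**Choosing a block.** Let a query $A$ reveal the whole vector $\sum_{o\in A}b_o$. By skipping redundant queries and adding new ones, assume that the $m$ indicator vectors are linearly independent.

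Each observation has a membership pattern in $\{0,1\}^m$. Observations with the same pattern form a *cell*. Let $V(r)$ be the span of the patterns of cells of size at least $r$. Call $i$ *good* if $V(r_i)=V(r_{i+1})$. The spaces are nested, so at most $m$ indices are not good. We can therefore fix an $i$ that is good with $\mathbb P_0$-probability at least $0.9$.

Let $\omega$ consist of the scheme's random seed and all other blocks. It has the same law under $\mathbb P_0$ and $\mathbb P_i$. Let $X_o\in\mathbb R^d$ be the first $d$ coordinates of $Y_o+U_o$ in block $i$. Then $|X_o|\le2$, and its mean $\mu$ is the same under both priors.

Orthonormalize the queries in order to get $e_1,\dots,e_m$. Put $y_j=\sum_oe_j(o)(X_o-\mu)$. The run is determined by $\omega$ and $y\in\mathbb R^D$.

**Typical runs.** We work under $\mathbb P_0$. Apply Lemma 2 to each pattern of marks. It shows that, given $\omega$ and the answers so far, the vectors $X_o$ and their marks are exchangeable within each current cell. This has two consequences.

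First, when a cell splits, both parts have the same expected marked fraction as the parent. The sum of marked fractions over the final cells thus has mean at most $2^m\gamma$. Let $J$ be the union of the final cells of size less than $r_i$. By Markov's inequality, $J$ contains a mark with probability at most $2^m\gamma r_i=0.1$.

Second, each $e_j$ is constant on cells, so $|y|^2\le\sum_C|C|\,|\bar X_C-\mu|^2$, where $\bar X_C$ is the average over cell $C$. Before any query, this sum has mean at most 4. A split raises its mean by the expected sample variance of the parent cell, which is at most 8. There are fewer than $2^m$ splits, so $\mathbb P_0(|y|>R)\le0.1$.

Hence, with probability at least $0.7$, the index $i$ is good, $|y|\le R$, and $J$ has no mark.

**Comparing densities.** Fix $(\omega,y)$ for which $i$ is good. This fixes the $e_j$ and $J$. For $\nu\in\{0,i\}$, let $\pi_\nu$ be the continuous density of these fixed measurements under $\mathbb P_\nu$, with the observations in $J$ forced to be unmarked. By Lemma 2, the density of $y$ jointly with the event that $J$ has no mark is $(1-\gamma)^{|J|}\pi_\nu(y)$.

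For a frequency $\theta=(\theta_1,\dots,\theta_m)\in\mathbb R^D$, put $\xi_o=\sum_je_j(o)\theta_j$. Then $\sum_o|\xi_o|^2=|\theta|^2$, and $\xi_o$ is a linear function of the pattern of $o$.

If $o\notin J$, its pattern is a combination of at most $m$ patterns of cells of size at least $r_{i+1}$. By Cramer's rule, the coefficients have absolute value at most $m!$. Thus
$$|\xi_o|\le m\,m!\,|\theta|/\sqrt{r_{i+1}}\qquad(o\notin J).$$

Because the moments match, the two characteristic functions of $Y_o$ differ by at most $|\xi_o|^3$. Because $(\sin x/x)^2\le(1+x^2/3)^{-1}$, the product of the characteristic functions of all the $U_o$ has modulus at most $(1+|\theta|^2/a^2)^{-n}$. Fourier inversion gives
$$|\pi_0(y)-\pi_i(y)|\le\frac{m\,m!}{(2\pi)^D\sqrt{r_{i+1}}}\int\frac{|\theta|^3\,d\theta}{(1+|\theta|^2/a^2)^{D+2}}\le\frac{m\,m!\,a^{D+3}}{2^D\sqrt{r_{i+1}}}\le\frac{0.1}{(2R)^D}.$$
The middle step uses $\int_{\mathbb R^D}(1+|u|^2)^{-D}du\le\pi^D$.

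The ball $|y|\le R$ has volume at most $(2R)^D$. The two laws of $(\omega,y)$ therefore share mass at least $0.7-0.1=0.6$. By (5), the mean absolute error under one of the two priors is at least $0.3\cdot9\varepsilon-1>\varepsilon$. ∎

### A.4 Theorem 3

State integrals are over $\{b>0\}$. The definitions of $g$ and $\rho$ give
$$\int g^2\rho\,dt\le0.35,\quad\int t\rho\,dt\le1,\quad\int t^2\rho\,dt\le\frac1{48},\quad\int\rho\,dt\le10\log^2\frac\tau\delta.\tag{6}$$
In particular, $\mathbb E|f|\le2$. For $\eta=1/200$, the last bound gives the stated number of sampled posteriors.

**Finite differences.** Let $\chi(u)=(1+u)\log(1+u)-u$. Then
$$\Phi(f(1+u))-\Phi(f)=-\int fu\,(1+\log f)-\int f\chi(u).\tag{7}$$
For $u_\pm=f_\pm/f-1$, we have $|u_\pm|\le2\alpha M\le\frac12$. In this range, $|\chi(u)-u^2/2|\le|u|^3$. Define
$$C=-\int b\log f,\qquad Q=\int\frac{v^2}{f}.$$
Adding the two instances of (7),
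$$|\hat H-(C-Q+\log\tau+c)|\le\alpha^2/4+16\alpha M^3|f|\le\eta.\tag{8}$$

**Cancellation.** The points $x=(t,o)$ form a Poisson process $\Pi$ with finite intensity $\lambda=\rho\,dt\otimes p$, and $f$ is a function of $\Pi$. Define
$$k(x,\Pi)=\frac1{\rho(t)}\int\frac{b_o^2}{f+tb_o}\in[0,g(t)],\qquad \Sigma(k)=\sum_{x\in\Pi}k(x,\Pi-x)-\int k\,d\lambda .$$
The sum over $\Pi$ is the diagonal part of $Q$. Hence $Q=\Sigma(k)+\int k\,d\lambda+\Omega$, where
$$\Omega=\sum_{i\ne j}\frac{\sigma_i\sigma_j}{\sqrt{\rho(t_i)\rho(t_j)}}\int\frac{b_{o_i}b_{o_j}}f .$$
Integrating over $t$,
$$\int k\,d\lambda=\mathbb E_o\int b_o\log\frac{f+\tau b_o}{f+\delta b_o}=C-H^\star+\log\tau+B-r,$$
where
$$B=\mathbb E_oB_o,\qquad B_o=\int b_o\log\Big(1+\frac f{\tau b_o}\Big),\qquad r=\mathbb E_o\int b_o\log\Big(1+\frac{\delta b_o}f\Big).$$
Since $p_ob_o\le b\le f$, we have $0\le r\le\delta\,\mathbb E_o\int b_o^2/b\le\delta N=\eta$. The term $C$ now cancels in (8), leaving
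$$\hat H-H^\star=(c-B)-\Sigma(k)-\Omega+\zeta,\qquad|\zeta|\le2\eta.\tag{9}$$
Jensen's inequality gives $0\le B_o\le\log(1+|f|/\tau)$, so $0\le\mathbb EB\le2c$.

**Poisson identities.** Write $D_xF=F(\Pi+x)-F(\Pi)$. We use the Mecke formula and the Poincaré inequality [Last and Penrose, 2017, Chapters 4 and 18]. For integrable $u$ and square-integrable $F$,
$$\mathbb E\sum_{x\in\Pi}u(x,\Pi-x)=\mathbb E\int u(x,\Pi)\,d\lambda,\qquad \operatorname{Var}F\le\mathbb E\int(D_xF)^2d\lambda .$$
The Mecke formula also holds for sums over ordered pairs of distinct points, with both points removed and $\lambda^2$ in place of $\lambda$.

It implies the duality $\mathbb E[F\,\Sigma(k)]=\mathbb E\int k\,D_xF\,d\lambda$. Since $D_x\Sigma(k)=k(x)+\Sigma(D_xk)$, using duality twice gives the standard isometry
$$\mathbb E\Sigma(k)^2=\mathbb E\int k^2d\lambda+\mathbb E\iint D_{x'}k(x)\,D_xk(x')\,d\lambda^2.\tag{10}$$
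All terms are integrable because $k$ is bounded and $\lambda$ is finite.

**Second moments.** For $x=(t,o)$ and $x'=(t',o')$, let
$$W=\int\frac{b_ob_{o'}}{f+tb_o+t'b_{o'}}.$$
Then $W\le1/\max(t,t')$ and $\mathbb E_{o,o'}W\le\int b^2/f\le1$. Therefore
$$\iint\frac{W^2}{\rho(t)\rho(t')}\,d\lambda^2\le\int_0^\tau\!\!\int_0^\tau\frac{dt\,dt'}{\max(t,t')}=2\tau.\tag{11}$$
Averaging over the signs and applying the Mecke formula for pairs gives $\mathbb E\Omega^2\le4\tau$. Also, $\mathbb E[\Omega\mid\Pi]=0$.

Next,
$$0\le-D_{x'}k(x)=\frac1{\rho(t)}\int\frac{t'\,b_o^2\,b_{o'}}{(f+tb_o)(f+tb_o+t'b_{o'})}\le\frac{t'}t\,\frac W{\rho(t)}.$$
By (6), (10) and (11), $\mathbb E\Sigma(k)^2\le0.35+2\tau$. The Mecke formula also gives $\mathbb E\Sigma(k)=0$.

Finally, $0\le D_xB\le t\int b\,b_o/f\le t$. The Poincaré inequality gives $\operatorname{Var}B\le1/48$. Duality gives $\mathbb E[B\,\Sigma(k)]\le\int g\,t\rho\,dt\le\tau$. Together,
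$$\mathbb E\big(c-B-\Sigma(k)-\Omega\big)^2\le c^2+\tfrac1{48}+0.35+8\tau<3.93 .$$
By (9), the error is less than $\sqrt{3.93}+2\eta<2$.

**More evaluations.** By (7) and $0\le\chi(u)\le u^2/2$ for $u\ge0$, the quantity (3) satisfies $|\hat B-B_o|\le\alpha'/(2\tau)=\eta$. Up to a term of size at most $3\eta$, the error of the six-evaluation estimator is thus
$$(B_o-B)-\Sigma(k)-\Omega .$$
These three terms are centered and orthogonal. The range of $B_o$ and the concavity of $\log^2$ on $[e,\infty)$ give
$$\mathbb E(B_o-B)^2\le\tfrac14\,\mathbb E\log^2(1+|f|/\tau)\le c^2.$$
The total variance is at most $c^2+0.35+6\tau<3.8$.

For $m\ge6$, average $n=\lfloor m/6\rfloor\ge m/11$ independent copies with $\eta=1/(200\sqrt n)$. The error is at most $2/\sqrt n<7/\sqrt m$. For $3\le m\le5$, use (2). ∎

### A.5 Theorem 4

#### Two evaluations

Fix $\kappa\in(0,1)$ and consider two types of tilted instance. In type 0, all posteriors are the same point mass. In type 1, the states are $1,\dots,N$, and $b_o$ mixes the point mass at $o$, with weight $1-\kappa$, and the uniform vector $p$, with weight $\kappa$.

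Let $h(w)=\mathcal H((1-\kappa)w+\kappa p)$. This function is concave and Lipschitz, and $h(p)=\log N$. Let $h_0$ be the common entropy of the type 1 posteriors. Type $j$ has answers $\ell\cdot w+jh(w)$ and target $\ell\cdot p+jh_0$.

Fix the seed, and extend the scheme to all real answers. We may assume that its queries $w_1,w_2$ are distinct. Let $E_j(\ell)$ be its absolute error on type $j$, truncated at $\log N$. Draw $\ell\sim\mathcal N(\sigma^2\mathbf 1,\sigma^2I)$. All $o(1)$ terms below refer to $\sigma\to\infty$ and are uniform in the seed.

Run the scheme on type 0. Let $u\in\operatorname{span}(w_1,w_2)$ satisfy $u\cdot w_i=h(w_i)$ for $i=1,2$. Then $|u|$ is bounded in terms of $N$ and $\kappa$. Indeed, $h$ is Lipschitz, and $w_1$ lies at distance $N^{-1/2}$ from the zero-sum hyperplane, which contains $w_2-w_1$.

Type 1 with tilt $\ell-u$ gives the same answers. The vector $u$ depends only on $\ell\cdot w_1$, and $u\cdot w_1$ is constant. By Fubini's theorem, $\ell\mapsto\ell-u$ is a bijection that preserves Lebesgue measure. The shift is bounded, so comparing Gaussian densities gives $\mathbb EE_1(\ell)=\mathbb EE_1(\ell-u)+o(1)$.

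Condition on the answers. There are two cases.

- Suppose $p$ is farther than $\sigma^{-1/2}$ from $\operatorname{span}(w_1,w_2)$. Then $\ell\cdot p$ is conditionally Gaussian with standard deviation at least $\sqrt\sigma$. The conditional mean of $E_0$ is $\log N-o(1)$.
- Otherwise, $p$ is within $o(1)$ of a probability vector $w$ on the line through $w_1$ and $w_2$. We have $u\cdot w\ge h(w)-\log2$, by (1) if $w$ lies between the queries and by concavity if it does not. The two targets therefore differ by at least $\log(N/2)-h_0-o(1)$.

Combining the cases gives $\mathbb E[E_0(\ell)+E_1(\ell)]\ge\log(N/2)-h_0-o(1)$. The tilt has a negative coordinate with probability $o(1)$. Average over seeds, let $\sigma\to\infty$, and then let $\kappa\to0$, so that $h_0\to0$. Lemma 1 completes this part.

#### The rate

The bound is analogous to one for trace estimation [Wimmer et al., 2014]. Since beliefs must stay nonnegative, we use a bounded prior and a Cramér–Rao type argument.

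Form $2m$ groups of $\lfloor N/2m\rfloor$ observations. Each group has probability $\nu\ge1/(4m)$. Give group $i$ the two-state posterior $\frac12(1+x_i,1-x_i)$, and give any remaining observations the posterior $(\frac12,\frac12)$. Then
$$H^\star=\log2-\nu G(x),\qquad G(x)=\sum_i\psi(x_i),\qquad\psi''(t)=\frac1{1-t^2}\ge1 .$$
Each answer is a function of one linear form in $x$. Fix the seed and reveal these forms. We may assume that there are $m$ of them and that they are orthonormal.

Draw the $x_i$ independently with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, and let $\pi$ be the joint density. For $V(t)=-2\log(1-t^2)$, direct integration gives $\mathbb EV'(x_i)^2=\mathbb EV''(x_i)=10$.

By Lemma 2, given the answers $y$, the density of $x$ is proportional to $\pi$ on an $m$-dimensional section of the cube. Put
$$\bar x=\mathbb E[x\mid y],\qquad\xi=x-\bar x,\qquad\Lambda=\sum_i\xi_iV'(x_i)-m .$$
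For $F\in\{1,G,\Lambda\}$ and fixed $y$, the function $F\pi$ is $C^1$ on the closed cube and vanishes on its boundary. The divergence theorem on the section gives
$$\mathbb E[F\Lambda\mid y]=\mathbb E[\xi\cdot\nabla F\mid y].$$
We use each choice of $F$.

- With $F=1$, we get $\mathbb E[\Lambda\mid y]=0$. By Cauchy–Schwarz, $m^2\le20m\,\mathbb E|\xi|^2$.
- With $F=\Lambda$, we get $\mathbb E\Lambda^2=m+\mathbb E\sum_i\xi_i^2V''(x_i)\le81m$, since $|\xi_i|\le2$.
- With $F=G$, we get $\mathbb E[G\Lambda]=\mathbb E[\xi\cdot(\nabla G(x)-\nabla G(\bar x))]\ge\mathbb E|\xi|^2\ge m/20$.

Every square-integrable estimate $\hat G(y)$ is orthogonal to $\Lambda$. Hence $\|G-\hat G\|_2\ge(m/20)/(9\sqrt m)$. Multiplying by $\nu$ gives $1/(720\sqrt m)$. ∎

### A.6 Corollary 3.1

(a) Apply Theorem 3 to all beliefs reached by the policy at depths $1,\dots,\mathcal T$. Give each belief its probability of being reached, divided by $\mathcal T$. The entropy part of the value is then $\omega_2\mathcal TH^\star$.

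(b) Let $r=\lceil\mathcal T\log|\mathcal A|\rceil$. At each action node, take the median of $2r-1$ independent estimates, each with error at most $\varepsilon$. Let $\Delta$ be the deviation of the median from the true value. Chebyshev's inequality and a union bound over $r$-subsets give $\mathbb P(|\Delta|>x)\le(2\varepsilon/x)^{2r}$. Integrating gives $\|\Delta\|_r\le4\varepsilon$.

Set $W=0$ at the leaves. At every other belief node $\beta$, set
$$W(\beta)=\max_a\Big(|\Delta(\beta,a)|+\sum_o\mathbb P(o\mid\beta,a)\,W(\beta ao)\Big).$$
By induction, $|\omega_2|W(\text{root})$ bounds the value estimation error of all policies simultaneously. Minkowski's inequality and $\|\max_aY_a\|_r\le|\mathcal A|^{1/r}\max_a\|Y_a\|_r$ give
$$\|W(\text{root})\|_r\le4\varepsilon\sum_{t=1}^{\mathcal T}|\mathcal A|^{t/r}\le4e\,\mathcal T\varepsilon .$$
A policy that is optimal for the estimated rewards loses at most $2|\omega_2|W(\text{root})$. The claim follows from $8e<22$. ∎
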